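# A Short Proof of a Higher-Order Multiplier Rule, with a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a direct proof of Penot's higher-order multiplier rule for minimizing a twice differentiable function under constraints $x\in B$, $g(x)\in C$, with $B$, $C$ convex and $g$ twice differentiable. The proof uses Taylor's formula and one separation of convex sets. It works in normed spaces under directional metric regularity alone, and it bounds the multiplier. The published statement omits a term measuring the curvature of $B$, and a planar example shows that it is false without this term. We prove the corrected rule for every convex $B$. We deduce the published form when $B$ is flat to second order in the critical direction, in particular when $B$ is polyhedral. We also give a short proof of the companion sufficient condition in finite dimensions.

**Key words.** higher-order tangent sets, mathematical programming, metric regularity, multipliers, optimality conditions

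**AMS subject classifications.** 49K27, 46N10, 90C30

## 1. Introduction

Since the work of Kawasaki [7] and Cominetti [3], second-order multiplier rules have included a term reflecting the curvature of the constraints (see [1, Thm. 3.45]). Penot [11, 12] extended these rules to a family of tangent sets indexed by $r\in\mathbb R_+$, under a directional regularity assumption. The main result of [12] on mathematical programming, its Theorem 30, concerns the problem

$$(\mathcal P)\qquad \text{minimize } f(x):\quad x\in F:=B\cap g^{-1}(C).$$

Its proof combines a chain rule for tangent sets, their stability under addition of an iterated tangent cone, a primal optimality condition, and a duality theorem. The last of these requires a transversality assumption. In finite dimensions, Gfrerer, Ye, and Zhou [5] and Ouyang, Ye, and Zhang [10] dispense with transversality by using error bounds for linearized systems and the calculus of limiting normals. Related work under metric subregularity includes [4, 8, 9].

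The purpose of this note is to show that, for convex $B$ and $C$, none of these intermediate results is needed. We test minimality along one sequence, obtain a penalty inequality, and separate two convex sets (section 3). Transversality and completeness play no role.

The statement itself needs a correction: *for a general closed convex set $B$, Theorem 30 of [12] is false as printed* (Example 1). Theorem 3 below restores the missing term and holds for every convex $B$. It yields the printed conclusion when $r=0$, or when $d(x+tv,B)=o(t^2)$ for the critical direction $v$ (section 4). This covers $B=X$ and all polyhedral sets. Section 5 treats the finite dimensional sufficient condition [12, Thm. 31], and section 6 compares our argument with its predecessors.

We follow the notation of [12]. Throughout, $X$ and $Z$ are real normed spaces, and $B\subset X$ and $C\subset Z$ are convex. The maps $f:X\to\mathbb R$ and $g:X\to Z$ are twice Fréchet differentiable at $x\in F$, and $A:=g'(x)$. We write $T(S,a)$ for the contingent cone to $S$ at $a$. For convex $S$, the normal cone $N(S,a)$ consists of the continuous linear forms that are nonpositive on $S-a$, or equivalently on $T(S,a)$.

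## 2. Higher-order tangent sets

We need only the definition from [12] and two immediate consequences.

**Definition 1.** *Let $S$ be a subset of a normed space, let $a\in S$, let $v$ be a vector, and let $r\in\mathbb R_+$. Then $w\in T^h_r(S,a,v)$ if there are sequences $(t_n),(s_n)\to0_+$ and $(w_n)\to w$ such that $(t_n/(2s_n))\to r$ and $a+t_nv+t_ns_nw_n\in S$ for all $n$.*

For $r=1$ this is the usual outer second-order tangent set. Given such sequences, we always set $\varepsilon_n:=t_ns_n$, so that

$$\varepsilon_n=o(t_n),\qquad \tfrac12t_n^2=r\varepsilon_n+o(\varepsilon_n).$$

If $T^h_r(S,a,v)$ is nonempty, then $v\in T(S,a)$. For convex $S$, applying $a^*$ to $t_nv+\varepsilon_nw_n\in S-a$ shows that

$$a^*\in N(S,a),\quad\langle a^*,v\rangle=0,\quad w\in T^h_r(S,a,v)\quad\Longrightarrow\quad\langle a^*,w\rangle\le0.\tag{1}$$

**Lemma 2.** *Let $(t_n)$, $(s_n)$, $r$ be as in Definition 1, and let $x_n=x+t_nv+O(\varepsilon_n)$. Then, for $h=f$ and for $h=g$,*

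$$h(x_n)=h(x)+h'(x)(x_n-x)+\varepsilon_n\,r\,h''(x)vv+o(\varepsilon_n).$$

*Proof.* Since $x_n-x=t_nv+o(t_n)$, the quadratic term and the remainder in Taylor's formula add up to $\frac12t_n^2h''(x)vv+o(t_n^2)$. This equals $\varepsilon_nrh''(x)vv+o(\varepsilon_n)$. ∎

## 3. The multiplier rule

The set of *multipliers* at $x$ is

$$M(x):=\{y\in N(C,g(x)):\ f'(x)+y\circ A\in-N(B,x)\}.$$

If $y\in M(x)$, $v\in T(B,x)$, $Av\in T(C,g(x))$, and $f'(x)v\le0$, then

$$f'(x)v=\langle y,Av\rangle=0,\tag{2}$$

because these two numbers are nonpositive and their sum is nonnegative.

Our only qualification condition is the *directional metric regularity* assumption of [12] for the direction $v$:

**(DMR)** there are $\mu,\rho>0$ such that $d(x+tu,F)\le\mu\,d(g(x+tu),C)$ whenever $t\in\,]0,\rho[$, $\|u-v\|<\rho$, and $x+tu\in B$.

**Theorem 3.** *Let $x$ be a local solution to $(\mathcal P)$, and let $v\in X$ satisfy $f'(x)v=0$ and (DMR). Let $r\in\mathbb R_+$ and*

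$$(w,z)\in T^h_r\big(B\times C,(x,g(x)),(v,Av)\big).$$

*Then there is $y\in M(x)$ such that $\|y\|\le\mu\|f'(x)\|$, $\langle y,Av\rangle=0$, and, with $x^*:=f'(x)+y\circ A$,*

$$r\big(f''(x)vv+\langle y,g''(x)vv\rangle\big)+\langle x^*,w\rangle\ \ge\ \langle y,z\rangle.\tag{3}$$

*Proof.* Let $k:=\mu\|f'(x)\|$. For $(p,q)$ in the convex cone $\Gamma:=\mathbb R_+\big(B\times C-(x,g(x))\big)$, set

$$\alpha:=f'(x)(w+p)+rf''(x)vv,\qquad \zeta:=A(w+p)+rg''(x)vv-(z+q).$$

We first show that

$$\alpha+k\|\zeta\|\ge0.\tag{4}$$

Write $(p,q)=\lambda(b-x,c-g(x))$ with $\lambda\ge0$, $b\in B$, $c\in C$. Definition 1 provides points of $B\times C$ of the form $(x,g(x))+t_n(v,Av)+\varepsilon_n(w,z)+o(\varepsilon_n)$. For large $n$, move the $n$th point a fraction $\lambda\varepsilon_n\le1$ of the way toward $(b,c)$. By convexity, this gives $(b_n,c_n)\in B\times C$ with

$$b_n=x+t_nv+\varepsilon_n(w+p)+o(\varepsilon_n),\qquad c_n=g(x)+t_nAv+\varepsilon_n(z+q)+o(\varepsilon_n).$$

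By Lemma 2, $g(b_n)-c_n=\varepsilon_n\zeta+o(\varepsilon_n)$. Since $b_n\in B$ and $(t_n^{-1}(b_n-x))\to v$, (DMR) yields $x_n\in F$ with

$$\|x_n-b_n\|\le\mu\varepsilon_n\|\zeta\|+o(\varepsilon_n).$$

Thus Lemma 2 also applies to $(x_n)$. Using minimality and $f'(x)v=0$, we get, for large $n$,

$$0\le f(x_n)-f(x)=\varepsilon_n\alpha+f'(x)(x_n-b_n)+o(\varepsilon_n)\le\varepsilon_n(\alpha+k\|\zeta\|)+o(\varepsilon_n).$$

This proves (4).

The pairs $(\zeta,\alpha)$ form a convex set $E\subset Z\times\mathbb R$, since they are the image of $\Gamma$ under an affine map. By (4), $E$ does not meet the open convex cone

$$U:=\{(\zeta',\alpha'):\ \alpha'+k\|\zeta'\|<0\}.$$

By the Hahn–Banach theorem, some continuous linear form is negative on $U$ and nonnegative on $E$. As $(0,-1)\in U$, we may scale this form to be $(\zeta',\alpha')\mapsto\alpha'+\langle y,\zeta'\rangle$ with $y\in Z^*$. Negativity on $U$ gives $\|y\|\le k$. Nonnegativity on $E$ reads

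$$r\big(f''(x)vv+\langle y,g''(x)vv\rangle\big)+\langle x^*,w+p\rangle\ge\langle y,z+q\rangle\qquad\forall(p,q)\in\Gamma.$$

Taking $(p,q)=(0,0)$ gives (3). Taking $(p,q)=\lambda(b-x,0)$ and $(p,q)=\lambda(0,c-g(x))$ and letting $\lambda\to\infty$ gives $x^*\in-N(B,x)$ and $y\in N(C,g(x))$. Hence $y\in M(x)$, and $\langle y,Av\rangle=0$ by (2). ∎

*Remark.* A single multiplier serves for all $(w,z)$ in any given nonempty convex subset $D$ of the tangent set. Indeed, if $(w,z)$ is allowed to range over $D$ in the definition of $E$, then $E$ is still convex and still misses $U$. For $B=X$, $r=1$, and $D=\{0\}\times D_0$, this gives the support function inequality of [1, Thm. 3.45], with (DMR) in place of Robinson's condition.

## 4. The role of the basic constraint

A vector $v$ is *critical* if $f'(x)v=0$, $v\in T(B,x)$, and $Av\in T(C,g(x))$. Theorem 30 of [12] concerns a local solution $x$ and a nonzero critical vector $v$, with $X$, $Z$ complete and $B$, $C$ closed. It assumes (DMR) and

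$$T\big(T(C,g(x)),Av\big)-A\big(T(T(B,x),v)\big)=Z.\tag{5}$$

It asserts that for all $r\in\mathbb R_+$ and $z\in T^h_r(C,g(x),Av)$ there is $y\in M(x)$ with $\langle y,Av\rangle=0$ and

$$r\big(f''(x)vv+\langle y,g''(x)vv\rangle\big)\ge\langle y,z\rangle.\tag{6}$$

Thus it omits the term $\langle x^*,w\rangle$ of (3), which is nonnegative by (1). In the following cases the omission is justified, even without (5).

**Corollary 4.** *Let $x$ be a local solution to $(\mathcal P)$, let $v$ be a critical vector satisfying (DMR), and let $r\in\mathbb R_+$ and $z\in T^h_r(C,g(x),Av)$. Suppose that one of the following holds:*

(a) *$d(x+tv,B)=o(t^2)$ as $t\to0_+$;*

(b) *$r=0$.*

*Then some $y\in M(x)$ satisfies $\|y\|\le\mu\|f'(x)\|$, $\langle y,Av\rangle=0$, and* (6).

*Proof.* In case (a), along the sequences defining $z$ we have $d(x+t_nv,B)=o(\varepsilon_n)$. So Theorem 3 applies to the pair $(0,z)$.

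In case (b), set $\delta(t):=t^{-1}\big(d(x+tv,B)+d(g(x)+tAv,C)\big)$. Since $B$ and $C$ are convex and $v$ is critical, $\delta(t)\to0$ as $t\to0_+$. Any $(t_n)\to0_+$, together with $s_n:=(t_n+\delta(t_n))^{1/2}$, shows that Theorem 3 applies to the pair $(0,0)$ with $r=0$. The resulting $y$ satisfies $\langle y,z\rangle\le0$ by (1), and this is (6). ∎

Condition (a) holds whenever $x+tv\in B$ for some $t>0$. In particular, it holds for every critical vector if $B=X$ or if $B$ is polyhedral. For curved sets $B$, the assertion of [12] can fail.

*Example 1.* Let $X:=\mathbb R^2$, $Z:=C:=\mathbb R$, $g:=0$, and

$$B:=\{(x_1,x_2):x_2\ge x_1^2\},\qquad f(x_1,x_2):=x_2-x_1^2.$$

Then $x:=0$ solves $(\mathcal P)$ and $v:=(1,0)$ is critical. Conditions (DMR) and (5) hold because $F=B$ and $C=Z$. For $r=1$ and $z=0$, inequality (6) reads $-2\ge0$, whatever $y$ may be. By contrast, (3) holds with equality for $w=(0,2)$.

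The proof in [12] uses elements of $T(T(B,x),v)$ as if they belonged to $T^h_r(B,x,v)$. Here the first set is $\mathbb R\times\mathbb R_+$, while for $r=1$ the second is $\mathbb R\times[2,\infty[$.

The next result shows that there is little room to weaken condition (a).

**Proposition 5.** *Let $B$ be a closed convex set with nonempty interior in a Banach space $X$, and let $x\in B$, $v\in T(B,x)$. Suppose that $d(x+tv,B)\ge\delta t^2$ for some $\delta>0$ and all small $t>0$. Then there are data $Z,C,f,g$ satisfying all the assumptions of [12, Thm. 30] for which* (6) *fails for every $y$ when $r=1$ and $z=0$.*

*Proof.* We may take $x=0$. The hypothesis forces $v\ne0$ and $\dim X\ge2$, so $B$ contains a closed ball of radius $\eta>0$ centered at some $e\notin\mathbb Rv$. Choose $\varphi,\psi\in X^*$ with $\varphi(v)=\psi(e)=1$ and $\varphi(e)=\psi(v)=0$. Set

$$Z:=X,\qquad g:=I_X,\qquad C:=\mathbb R_+v+\mathbb R_+e,\qquad f:=\|e\|\psi-\delta\varphi^2.$$

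If $tv+\beta e\in F$ is close to $0$, then $\delta t^2\le d(tv,B)\le\beta\|e\|$. Hence $0$ is a local solution. The vector $v$ is critical, $0\in T^h_1(C,0,v)$, and (6) reads $-2\delta\ge0$.

Condition (5) holds because its left-hand side contains $\mathbb R_+(e-B)=X$. To check (DMR), let $u\in B\setminus C$ with $\|u\|\le1$, let $c$ be a nearest point to $u$ in $C$, and let $d:=\|u-c\|$. The point $e':=e+\eta(c-u)/d$ lies in $B$, so

$$\frac{\eta c+de}{\eta+d}=\frac{\eta u+de'}{\eta+d}\in C\cap B.$$

This point is within $d(\|e\|+\eta+1)/\eta$ of $u$. ∎

## 5. A sufficient condition

The next statement contains [12, Thm. 31], where the inequality is required without the restriction $w\perp v$. This restriction appears in [6, 10].

**Theorem 6.** *Let $X$ be finite dimensional and endowed with an inner product, and let $M(x)\neq\varnothing$. Suppose that for every nonzero $v\in T(F,x)\cap\ker f'(x)$, every $r\in\mathbb R_+$, and every $w\in T^h_r(F,x,v)$ with $w\perp v$ and $(w,r)\ne(0,0)$, some $y\in M(x)$ satisfies*

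$$r\big(f''(x)vv+\langle y,g''(x)vv\rangle\big)>\langle y,Aw+rg''(x)vv\rangle.\tag{7}$$

*Then $x$ is a strict local minimizer of $f$ on $F$.*

*Proof.* Otherwise there are points $x_n=x+t_nv_n\in F$ with $(t_n)\to0_+$, $\|v_n\|=1$ in the Euclidean norm, and $f(x_n)\le f(x)$. We may assume $(v_n)\to v$. Then $v\in T(F,x)$, $Av\in T(C,g(x))$, and $f'(x)v\le0$. By (2), $f'(x)v=\langle y,Av\rangle=0$ for all $y\in M(x)$. Set

$$s_n:=t_n+\|v_n-v\|,\qquad w_n:=\frac{v_n-v}{s_n},\qquad r_n:=\frac{t_n}{2s_n}.$$

We have $\|w_n\|+2r_n=1$ and $w_n\perp(v_n+v)$. So a subsequence of $((w_n,r_n))$ converges to some $(w,r)\ne(0,0)$ with $w\perp v$ and $w\in T^h_r(F,x,v)$.

Lemma 2 gives $f'(x)w+rf''(x)vv\le0$. For each $y\in M(x)$, relation (1) applied to $B$ gives $f'(x)w+\langle y,Aw\rangle\ge0$. Hence $rf''(x)vv\le\langle y,Aw\rangle$, contradicting (7). ∎

*Remark.* The restriction $w\perp v$ matters. Let $v\in T(F,x)\cap\ker f'(x)$ be nonzero, and let $x+t_nv_n\in F$ with $(t_n)\to0_+$ and $(v_n)\to v$. Setting $s_n:=(t_n+\|v_n-v\|)^{1/2}$ and $\tau_n:=t_n/(1+s_n)$, we have

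$$t_nv_n=\tau_nv+\tau_ns_n\big(v_n+s_n^{-1}(v_n-v)\big),$$

so $v\in T^h_0(F,x,v)$. By (2), inequality (7) fails for $(w,r)=(v,0)$. Without the restriction, therefore, the hypothesis can hold only when $T(F,x)\cap\ker f'(x)=\{0\}$.

## 6. Conclusion

The ingredients of our proof are classical. Inequality (4) is an instance of exact penalization, for which we refer to Burke [2]. Its closest second-order relative is the finite dimensional error bound [5, Prop. 5]; see also [9, 10]. The move toward $(b,c)$ is a reduced form of the convexity argument in [3] and [12, Prop. 8]. At first order, multiplier bounds of this kind in normed spaces are given in [8]. The term $\langle x^*,w\rangle$ is the familiar curvature term of [3, 7], applied to $B$ as well as to $C$.

The simplification comes from two choices. First, we retain the size $\|\zeta\|$ of the constraint violation instead of asking for an exactly feasible tangent vector. One of the two sets to be separated is then open, so no duality theorem, open mapping theorem, or compactness argument is required. Second, we perturb only by elements of $\mathbb R_+(B\times C-(x,g(x)))$. Iterated tangent cones and their closures never enter the proof, since the relation $\langle y,Av\rangle=0$ follows afterward from (2).

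We have not characterized all triples $(B,x,v)$ for which the term $\langle x^*,w\rangle$ can be dropped. Corollary 4 and Proposition 5 settle this question when $B$ is closed with nonempty interior in a Banach space and $t^{-2}d(x+tv,B)$ has a limit in $[0,\infty]$ as $t\to0_+$. Theorem 3 needs no such assumption.
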